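# Multiplicative habituation explores every bounded-degree undirected graph in about $n^{3/2}$ moves

Claude

*Autonomous unpublished manuscript*

Neural circuits record how much each stimulus has been experienced, and these records have been proposed to guide exploration. Here, we prove what such guidance can achieve. We study an agent whose novelty response to a place decays exponentially with the time spent there. It senses adjacent places, scales each option by a fixed random gain, and leaves as soon as an option looks more novel than its current place. Responses to different places are assumed not to interfere. On every connected undirected graph with $n$ places and $O(n)$ edges, an agent with a uniformly random start visits all places within $O(n^{3/2})$ moves, with any fixed probability below one. A random walk can need order $n^2$ moves. For bounded degrees, every start works at an extra cost of $\sqrt{\log n}$. The bounds come from an exact equilibrium, valid whenever random action choice is flow-balanced, which lets the square root of an electrical resistance replace the resistance itself. A lower bound on trees shows that the exponent $3/2$ is exact for this rule.

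---

"I've been down this street already." "I keep ending up in this room." "That corridor looks new." A searching animal can make such judgments without a map. It needs only a sense of how familiar each nearby place is. How much is that sense worth?

Dasgupta, Hattori and Navlakha¹ showed how a two-layer circuit can store stimulus-specific counts. In their anti-Hebbian count sketch, every experience multiplies the active synaptic weights by a constant factor, as in a novelty-detecting compartment of the fly mushroom body². They suggested that the resulting graded signal could steer an agent away from familiar states. Their theorems concern the accuracy of the counts and leave their behavioral value open.

Counts are also a standard exploration signal in machine learning³⁻⁵, but following them greedily has weak guarantees. Always moving to the least-visited neighbor can take superpolynomial time, even on undirected graphs⁶. Other local rules visit all $n$ places of a graph with $m$ edges and diameter $D$ in $O(nD)$ or $O(mD)$ moves⁷⁻¹⁰. For sparse graphs these bounds are quadratic in the worst case, which a random walk achieves with no memory at all¹¹.

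Here, we show that multiplicative depression, combined with fixed random gains, does polynomially better. Up to a logarithmic factor, a random walk covers an undirected graph in $mR$ moves, where $R$ is the largest effective resistance between two places¹². We obtain $m(1+\sqrt R)$, again up to a logarithmic factor. The reason is that random gains put the agent in statistical equilibrium before it has learned anything. Differences between counts then become sums of independent random terms, which largely cancel.

## Results

We first define the environments and the rule. We then state the equilibrium property, three consequences for exploration, and a lower bound. Complete proofs are in Supplementary Notes 1–5. The letter $C$ denotes absolute constants that may change from line to line.

### The exploration problem

An environment has a set $V$ of $n\ge2$ places and a set $E$ of $m$ actions. Action $e$ is available at its origin $o(e)$. It leads to a place drawn from a distribution $P_e$ on $V\setminus\{o(e)\}$. Let $d(x)$ be the number of actions available at $x$.

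**Assumption 1.** Every place can be reached from every other, and the environment is *balanced*:
$$\sum_{e\in E}P_e(x)=d(x)\qquad\text{for every }x\in V.$$

We make this assumption throughout. It holds in three standard settings:

- **Connected undirected graphs.** Each edge gives two actions, so $m$ is twice the number of edges.
- **Connected Eulerian directed graphs.** Passages may be one-way, but each place has as many entrances as exits.
- **Connected undirected graphs with slips.** An action reaches the intended neighbor with probability $1-p$, and otherwise a uniformly random neighbor. Any $0\le p<1$ is allowed.

The agent has *covered* the environment once it has visited every place.

### A novelty-seeking rule built on the anti-Hebbian sketch

The rule has three parts.

**Counting.** We measure experience by exposure time. The count $c_t(x)$ is the time spent at $x$ up to time $t$, and the novelty response is
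$$w_t(x)=e^{-\beta c_t(x)}.$$
All counts start at zero. We choose the unit of time so that $\beta=1$. Moves take no exposure time, and we tally them separately.

We assume that different places do not interfere in the sketch. A count-min read-out¹³ achieves this with probability $1-\delta$. Hash each place independently into $\lceil\log_2(n/\delta)\rceil$ rows of $2n$ synapses, and read its largest weight. In each row, a given place suffers a collision with probability below $1/2$. By a union bound, every place therefore has a private synapse with probability at least $1-\delta$.

**Valuing actions.** Each action has a gain $g_e$, drawn once, independently and uniformly from $(0,1)$. The *appeal* of an action leading to $y$ is $g_e w_t(y)$. If the outcome is random, the appeal is
$$g_e\prod_y w_t(y)^{P_e(y)}.$$
The agent must therefore be able to query adjacent places without updating their counts. With random outcomes, it must also know $P_e$ for the actions at its current place.

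**Choosing.** The agent stays at $x$ while $w_t(x)$ exceeds the appeal of every available action. When $w_t(x)$ falls to the appeal of one of them, it takes that action.

The agent stores no route and no pointer to where it came from.

### The rule starts in equilibrium and stays there

The *threshold* $\theta_e=-\ln g_e$ is exponential with mean 1. Define the *slack* of action $e$ by
$$s_e(t)=\theta_e+\sum_yP_e(y)\,c_t(y)-c_t(o(e)).\tag{1}$$
Slacks are never negative, and an action is taken when its slack falls to zero. Let $X_t$ be the agent's position, and let $N_t$ be the number of moves up to time $t$.

**Theorem 1 (equilibrium).** From any start, almost surely no two actions tie and $N_t$ is finite for all $t$. Suppose the start is uniform and independent of the gains. Then at every fixed time $t$, the position $X_t$ is uniform, and the slacks $s_e(t)$ are independent mean-1 exponentials, independent of $X_t$. Moreover,
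$$\mathbb E N_t=mt/n.$$

Thus, although the counts grow without bound and depend on the entire trajectory, the distribution of the slacks never changes.

### Counts stay level up to the square root of the resistance

Write $\mathbf 1_x$ for the point mass at $x$. A *flow from $x$ to $y$* is a vector $f\in\mathbb R^E$, with entries of either sign, such that
$$\sum_e f(e)\,\big(\mathbf 1_{o(e)}-P_e\big)=\mathbf 1_x-\mathbf 1_y.$$
The *resistance* $R(x,y)$ is the least value of $\|f\|_2^2$ over such flows. On an undirected graph without slips, it is half the usual effective resistance.

Multiplying Eq. (1) by a flow and summing over actions gives
$$c_t(x)-c_t(y)=\langle f,s(0)\rangle-\langle f,s(t)\rangle.\tag{2}$$
For a uniform start, Theorem 1 says that the two terms on the right have the same distribution. Each is a sum of independent variables, with total variance $\|f\|_2^2$. We never need to know how the two terms depend on each other.

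**Theorem 2 (level counts).** Suppose every two places are joined by a flow with $\|f\|_2^2\le R$ and $\|f\|_\infty\le B$. For $0<\delta<1$, put
$$u=\ln(2n^3/\delta),\qquad K=2\sqrt{2Ru}+2Bu.$$

- For every start and every fixed $t$, with probability at least $1-\delta$, all counts lie within $K$ of $t/n$. At $t=2nK$, this means that the environment is covered and no count exceeds $3K$.
- From a uniform start, the expected number of moves by time $2nK$ is $2mK$.
- Suppose actions have deterministic outcomes and $d(x)\le\Delta$ for all $x$. Then from every start, with probability at least $1-2\delta$, the environment is covered within $Cn\Delta K/\delta$ moves.

On undirected or Eulerian graphs, a shortest path is a flow with $B=1$ and $R\le D$. Bounded-degree graphs of either kind are therefore covered from every start in $O(n\sqrt{D\log n}+n\log n)$ moves, for fixed $\delta$.

Theorem 2 also limits how high the circuit must count. On a two-dimensional torus, $R=O(\log n)$ and $B\le1$, so a sketch that saturates at a count of order $\log n$ suffices for coverage.

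### A comparison with the random walk on every undirected graph

Let $T_{\rm rw}$ be the expected number of moves that a simple random walk needs to cover the graph from its worst start.

**Theorem 3 (cover time).** Consider a connected undirected graph with slip probability $0\le p<1$. From a uniform start, with probability at least $1-\delta$, the agent covers the graph within
$$\frac{C}{\delta^2(1-p)}\Big(\sqrt{m\,T_{\rm rw}}+m\ln n\Big)$$
moves.

The first term is the geometric mean of the size of the graph and the cover time of the random walk. Since $T_{\rm rw}\le mn$ (ref. 11), the bound is $O(m\sqrt n)$ for fixed $\delta$ and $p$. For sparse graphs it is $O(n^{3/2})$, even if most moves are slips. For dense graphs, the bound can exceed $T_{\rm rw}$.

### New places are found quickly long before coverage

An animal rarely visits its whole world. The next bound depends only on local resistances and on the average number of actions per place.

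**Theorem 4 (discovery).** Suppose that for each $x$ there are at least $4k$ places $y$, counting $x$ itself, with $R(x,y)\le R_k$. From a uniform start, with probability at least $0.9$, the agent visits at least $k$ places by time $40k\sqrt{R_k}$. The expected number of moves by that time is $40(m/n)k\sqrt{R_k}$.

For $2\le k\le n/4$, we may take $R_k=4k$ on any undirected or Eulerian graph without slips. On a two-dimensional torus we may take $R_k=O(\log k)$, by the standard resistance bound for a square box¹⁴. The table lists the resulting numbers of moves, for a uniform start and constant success probability.

| Task | Random walk | Novelty seeker |
|---|---|---|
| Cover an undirected graph with $m=O(n)$ | up to order $n^2$ | $O(n^{3/2})$ |
| Find $k$ places in such a graph | order $k^2$ on a path | $O(k^{3/2})$ |
| Cover a two-dimensional torus | order $n\log^2 n$ (ref. 14) | $O(n\log n)$ |
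| Find $k$ places on that torus | order $k\log k$ (ref. 15) | $O(k\sqrt{\log k})$ |

### The square root cannot be removed for this rule

**Theorem 5 (trees).** There are absolute constants $\kappa>0$ and $D_0$ for which the following holds. Consider a tree of diameter $D\ge D_0$, without slips. Suppose that deleting the starting place leaves a component that has at most $3n/4$ places and contains a place at distance at least $D/2$ from the start. Then, with probability at least $\kappa$, the agent makes at least $\kappa n\sqrt D$ moves, and raises some count to $\kappa\sqrt D$, before covering the tree.

Every tree has such a start, namely a centroid. On a path, a constant fraction of all starts qualify. The order $n^{3/2}$ given by Theorem 3 is therefore exact on paths, for small fixed $\delta$.

## Discussion

### Summary

A graded novelty signal has a provable behavioral value. In balanced environments, multiplicative depression and random gains keep counts level to within roughly the square root of a resistance. On sparse undirected graphs, this lowers the worst-case cost of exploration from a uniform start from $n^2$ to $n^{3/2}$ moves.

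### Experimental questions and testable predictions

First, can novelty seeking be recognized from single decisions? Theorem 1 suggests that this is difficult. From a uniform start, at any fixed time, the remaining stay at $x$ is exponential with rate $d(x)$, and the next action is uniform. A continuous-time random walk has exactly these statistics. The difference appears in cumulative occupancy. Its variance stays bounded for the novelty seeker, whereas for a random walk it grows linearly with time.

Second, how many levels of familiarity does an animal need? For this rule, the answer depends on the habitat. Covering an open field needs at most a logarithmic range of counts, whereas a tree-like maze of diameter $D$ can need a range of order $\sqrt D$.

Third, are individual preferences stable? The model predicts persistent, idiosyncratic biases among otherwise equivalent passages.

### Comparison to prior models

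In logarithmic coordinates, the rule sets $c(x)$ to $\min_y\{\theta_{xy}+c(y)\}$ and moves to the minimizer. This is Korf's learning real-time A* (LRTA*)⁷, with a zero initial heuristic and random action costs. With random outcomes it is real-time dynamic programming¹⁶. The update is therefore not new. Our contribution is the choice of independent exponential costs and the analysis that this choice permits.

With unit costs, LRTA* has a quadratic worst case⁸. The rotor-router and least-used-first rules have $O(mD)$ guarantees⁹˒¹⁰. We know of no earlier subquadratic guarantee on all bounded-degree graphs for a rule that greedily follows counts.

Agents that deliberately write and interpret marks can do better. Depth-first search is linear when moves are reliable, and the marks needed by memoryless agents have been studied in detail¹⁷˒¹⁸. We do not claim optimality among such agents.

The closest mathematical relative is the "true" self-avoiding walk¹⁹. Tóth²⁰ established its $2/3$ scaling exponent on the line, and our proof of Theorem 5 follows his method of reading local times as a Markov chain in space. Horváth, Tóth and Vető²¹ used an invariant measure for the count profile on lattices of dimension at least three. Eberle and Lörler²² studied relaxation on a cycle. In those models, equilibrium requires a random count profile that is correlated across the whole environment. An agent with no knowledge of the environment cannot prepare such a profile. Here the counts start at zero and the randomness is independent across actions.

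The volume-preservation argument behind Theorem 1 is the one that underlies event-chain Monte Carlo²³, whose connection to self-repelling motion was pointed out by Maggs²⁴. Choosing the disorder so that a known configuration is already typical is in the spirit of Nishimori's argument for spin glasses²⁵.

### Generality to other circuits and environments

The theorems use continuous exposure times, exact stimulus-specific responses, and no forgetting. They do not cover integer counts, the four-level "1-2-3-many" read-out¹, or an averaging read-out of overlapping codes. They also require balance. We have not proved a matching lower bound on graphs with cycles.

### Applications to machine learning

Independent exponential action costs are a small change to real-time search. On bounded-degree undirected and Eulerian graphs, this change improves the guarantee from $O(nD)$ moves to $O(n\sqrt{D\log n}+n\log n)$, at any fixed failure probability. It remains open whether a similar gain is possible when transition probabilities must be learned.

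## Supplementary Information

### Supplementary Note 1: Equilibrium

Let $\mu$ be the probability measure on the orthant $[0,\infty)^E$ with density $\exp(-\sum_e s_e)$. Let $\mu_e$ be the law under which $s_e=0$ and the other coordinates are independent mean-1 exponentials.

While the agent is at $x$, the slack vector moves with velocity $v_x$, where
$$v_x(e)=P_e(x)-\mathbf 1\{o(e)=x\}.$$
This entry equals $-1$ for actions available at $x$ and is nonnegative otherwise. Balance says that $\sum_e v_x(e)=0$. Starting from slack $s$, the agent stays for time $h_x(s)=\min_{o(e)=x}s_e$.

**Lemma 1.** For every place $x$ and every measurable $\varphi\ge0$,
$$\int\varphi\,d\mu=\sum_eP_e(x)\int\mu_e(ds)\int_0^{h_x(s)}\varphi(s+rv_x)\,dr,\tag{3}$$
$$\sum_eP_e(x)\int\varphi\big(s+h_x(s)v_x\big)\,\mu_e(ds)=\sum_{o(e)=x}\int\varphi\,d\mu_e.\tag{4}$$

*Proof.* The vector $v_x$ has both positive and negative entries, so lines parallel to it cut the orthant into bounded segments. The lines that meet a face of codimension two lie in finitely many hyperplanes, and we discard them. Every remaining segment begins on exactly one facet $\{s_e=0\}$ with $P_e(x)>0$. It ends on exactly one facet with $o(e)=x$.

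By balance, the density $\exp(-\sum s_e)$ is constant along each segment. On the facet $\{s_e=0\}$ it equals the density of $\mu_e$. The map $(s,r)\mapsto s+rv_x$, with $s$ in that facet, has Jacobian $|v_x(e)|$.

Parametrizing segments by their first points gives Eq. (3). Parametrizing them by their last points gives the analogous formula, with weight 1 for each action available at $x$. Apply both formulas to the function that is constant on each segment, with value $\varphi(\text{last point})$ divided by the segment's duration. Equating the results gives Eq. (4). ∎

**Proof of Theorem 1.** Write $\Xi_t=(X_t,s(t))$. Define a measure $Q$ on states by
$$Q(\{x\}\times ds)=\sum_eP_e(x)\,\mu_e(ds).$$
Its total mass is $m$. Start the process from $Q$, and write $\mathbb E_Q$ for the resulting integral. Let $T_0=0$, and let $T_j$ be the time of the $j$th move.

Sum Eq. (4) over $x$. It shows that, almost everywhere, a unique slack vanishes at time $T_1$. It also shows that the slack vector has measure $\mu_e$ on the event that action $e$ is taken. The destination is then drawn from $P_e$, so $\Xi_{T_1}$ again has measure $Q$.

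It follows that, under $Q/m$, ties have probability zero and the stays $T_j-T_{j-1}$ form a stationary sequence. The stays are positive, because the slack that vanishes on arrival belongs to an action with a different origin. By Poincaré recurrence, a positive stationary sequence has infinite sum. Hence $T_j\to\infty$ almost surely.

By Eq. (3), taking a state from $Q$ and advancing it by a time $r\in[0,T_1)$, weighted by $dr$, produces counting measure on $V$ times $\mu$. This is $n$ times the initial law for a uniform start. So that process also almost surely has no ties and only finitely many moves in finite time. The same holds for each fixed start, which has probability $1/n$.

For a bounded measurable function $\varphi$ of the state, the same representation gives
$$n\,\mathbb E\varphi(\Xi_t)=\mathbb E_Q\int_0^{T_1}\varphi(\Xi_{r+t})\,dr
=\mathbb E_Q\left[\int_0^{T_1}+\int_{T_1}^{T_1+t}-\int_0^t\right]\varphi(\Xi_r)\,dr.$$
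The last two terms cancel, since $\Xi_{T_1}$ has measure $Q$. The first equals $n\,\mathbb E\varphi(\Xi_0)$. This proves stationarity.

Finally,
$$n\,\mathbb EN_t=\sum_{j\ge1}\mathbb E_Q\int_0^{T_1}\mathbf 1\{T_j\le r+t\}\,dr
=\sum_{j\ge1}\mathbb E_Q\big[\min(T_j,t)-\min(T_j-T_1,t)\big].$$
Under $Q$, the variable $T_j-T_1$ is distributed as $T_{j-1}$. The sum telescopes to $\lim_j\mathbb E_Q\min(T_j,t)=mt$. ∎

### Supplementary Note 2: Level counts

Flows exist between all pairs of places. Indeed, a function orthogonal to every $\mathbf 1_{o(e)}-P_e$ is constant, by the maximum principle and connectivity. These vectors therefore span all vectors with sum zero.

For a mean-1 exponential $\theta$ and $|\lambda|<1$,
$$\ln\mathbb Ee^{\lambda(\theta-1)}=-\lambda-\ln(1-\lambda)\le\frac{\lambda^2}{2(1-|\lambda|)}.$$
Write $\bar s$ for the vector with entries $s_e-1$. Bernstein's inequality for sub-gamma variables (ref. 26, Section 2.4) gives, for $s\sim\mu$ and $u>0$,
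$$\Pr\Big(|\langle f,\bar s\rangle|>\|f\|_2\sqrt{2u}+\|f\|_\infty u\Big)\le2e^{-u}.\tag{5}$$

To count moves from a fixed start, we need a bound that holds for each trajectory.

**Lemma 2.** Suppose outcomes are deterministic and $d(x)\le\Delta$ for all $x$. There is a nonnegative function $Y$ of the thresholds, with $\mathbb EY\le Cn\Delta$, such that from every start and for all $t$,
$$N_t\le n+10\Delta t+Y\max_xc_t(x).$$

*Proof.* The quantity $c_t(X_t)$ starts at zero, grows at rate 1, and drops by $\theta_e$ when action $e$ is taken. It is never negative. So the thresholds of all moves made by time $t$ sum to at most $t$.

Erase cycles from the trajectory as they close. This partitions the moves into simple directed cycles and one path with fewer than $n$ moves. For a cycle $\Gamma$, let $|\Gamma|\ge2$ be its length and $\theta(\Gamma)$ the sum of its thresholds. Call $\Gamma$ *cheap* if $\theta(\Gamma)\le|\Gamma|/(10\Delta)$. Cycles that are not cheap account for at most $10\Delta t$ moves.

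Consider one erasure of $\Gamma=(x_0,\dots,x_{j-1},x_j=x_0)$, with moves at times $t_0<\dots<t_{j-1}$. Each move occurs at zero slack, so
$$\theta(\Gamma)=\sum_{i=0}^{j-1}\big[c_{t_i}(x_i)-c_{t_i}(x_{i+1})\big]
\le\sum_{i=1}^{j-1}\big[c_{t_i}(x_i)-c_{t_{i-1}}(x_i)\big].$$
The agent thus spends at least $\theta(\Gamma)$ time on the places of $\Gamma$ during $[t_0,t_{j-1}]$.

After the erasure, no edge of $\Gamma$ remains on the path. Different erasures of $\Gamma$ therefore use disjoint time intervals, and there are at most $|\Gamma|\max_xc_t(x)/\theta(\Gamma)$ of them. This proves the inequality with
$$Y=\sum_{\Gamma\text{ cheap}}\frac{|\Gamma|^2}{\theta(\Gamma)}.$$

There are at most $n\Delta^j$ cycles of length $j$. For each of them, $\theta(\Gamma)$ has density at most $z^{j-1}/(j-1)!$. Using $j^{j-1}/(j-1)!\le e^j$,
$$\mathbb EY\le\sum_{j\ge2}n\Delta^jj^2\,\frac{(j/(10\Delta))^{j-1}}{(j-1)!}
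\le10n\Delta\sum_{j\ge2}j^2(e/10)^j\le Cn\Delta.\qquad∎$$

**Proof of Theorem 2.** Fix one admissible flow for each unordered pair of places. Call a slack vector *bad* if $|\langle f,\bar s\rangle|>K/2$ for one of these flows. By Eq. (5), bad vectors have $\mu$-measure at most $n^2e^{-u}$.

This bounds the probability that $s(0)$ is bad. By Theorem 1, it also bounds the probability that $s(t)$ is bad for a uniform start. For a fixed start, the latter probability is at most $n$ times larger. So neither vector is bad, with probability at least $1-2n^3e^{-u}=1-\delta$.

On this event, Eq. (2) shows that any two counts differ by at most $K$. Their average is $t/n$, which proves the first claim. The second claim follows from Theorem 1.

For the third claim, take $t=2nK$. By Markov's inequality, $Y\le Cn\Delta/\delta$ with probability at least $1-\delta$. When both events occur, Lemma 2 gives
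$$N_t\le n+20n\Delta K+3CnK\Delta/\delta.$$
A unit flow out of a place uses at most $2\Delta$ incident actions, so $B\ge1/(2\Delta)$ and $\Delta K\ge1$. The term $n$ is therefore absorbed into the others. ∎

### Supplementary Note 3: Cover time

For a metric $\rho$ on $V$ and $\alpha\in\{1,2\}$, define
$$\gamma_\alpha(\rho)=\inf\max_{x\in V}\sum_{j\ge0}2^{j/\alpha}\rho(x,V_j).$$
The infimum is over subsets $V_j\subseteq V$ with $|V_0|=1$ and $|V_j|\le2^{2^j}$. We use two published results.

**Generic chaining** (ref. 27, Section 2.2). Let $\rho_1,\rho_2$ be metrics on $V$, and let $(\Phi_x)_{x\in V}$ be centered random variables. Suppose that for all $x,y$ and all $u>0$,
$$\Pr\big(|\Phi_x-\Phi_y|>\sqrt u\,\rho_2(x,y)+u\,\rho_1(x,y)\big)\le2e^{-u}.$$
Then $\mathbb E\max_{x,y}|\Phi_x-\Phi_y|\le C(\gamma_2(\rho_2)+\gamma_1(\rho_1))$.

**Ding–Lee–Peres** (ref. 28). On every connected undirected graph, $T_{\rm rw}$ is within absolute constant factors of $m\,\gamma_2(\sqrt{R_{\rm eff}})^2$, where $R_{\rm eff}$ is the usual effective resistance.

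**Proof of Theorem 3.** Fix a reference place $z$. Let $i_x$ be the unit electrical current from $x$ to $z$, viewed as an antisymmetric function on directed edges. Without slips, $f_x=i_x/2$ is a flow from $x$ to $z$. The difference $i_x-i_y$ is the unit current from $x$ to $y$, so
$$\|f_x-f_y\|_2^2=\tfrac12R_{\rm eff}(x,y),\qquad\|f_x-f_y\|_\infty\le\tfrac12.$$

To allow slips, let $\Pi$ replace each entry of a vector by the average over actions with the same origin. A vector $f'$ with slips transports the same mass as $(1-p)f'+p\Pi f'$ does without slips. Since $\Pi^2=\Pi$, the vector
$$f'_x=\frac{f_x-p\,\Pi f_x}{1-p}$$
is a flow from $x$ to $z$ with slips. The map $\Pi$ is an orthogonal projection and does not increase the maximum norm. So this linear transformation multiplies Euclidean norms by at most $1/(1-p)$, and maximum norms by at most $2/(1-p)$.

For $s\sim\mu$, put $\Phi_x=\langle f'_x,\bar s\rangle$. By Eq. (5), the chaining hypothesis holds with
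$$\rho_2(x,y)=\frac{\sqrt{R_{\rm eff}(x,y)}}{1-p},\qquad\rho_1(x,y)=\frac{\mathbf 1\{x\ne y\}}{1-p}.$$
Taking $V_j=V$ as soon as this is allowed gives $\gamma_1(\rho_1)\le C\ln n/(1-p)$. The two cited results then yield
$$\mathbb E\max_{x,y}|\Phi_x-\Phi_y|\le A,\qquad A=\frac C{1-p}\Big(\sqrt{T_{\rm rw}/m}+\ln n\Big).$$

By Theorem 1 and Eq. (2), $\mathbb E\max_{x,y}|c_t(x)-c_t(y)|\le2A$ for every $t$. Take $t=4nA/\delta$. If a place is unvisited, this maximum is at least $t/n=4A/\delta$, which has probability at most $\delta/2$. Also $\mathbb EN_t=4mA/\delta$, so $N_t\le8mA/\delta^2$ except with probability $\delta/2$. ∎

### Supplementary Note 4: Discovery

**Proof of Theorem 4.** For each $x$, fix a set $S_x$ of $4k$ places $y$ with $R(x,y)\le R_k$. Let $f_x$ be the average of the minimizing flows from $x$ to these places. By convexity, $\|f_x\|_2^2\le R_k$.

Put $L=5\sqrt{R_k}$ and $t=8kL$. Call a time $r$ *good* if
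$$|\langle f_{X_r},\bar s(r)\rangle|\le L.$$
By Theorem 1 and Chebyshev's inequality, each time is good with probability at least $24/25$. By Markov's inequality, at least half of $[0,t]$ is good, with probability at least $23/25$.

Let $a<b$ be good times in $[0,t]$ at which the agent is at the same place $x$. Equation (2), averaged over $y\in S_x$, gives
$$c_b(x)-c_a(x)=\langle f_x,s(a)-s(b)\rangle+\frac1{4k}\sum_{y\in S_x}\big[c_b(y)-c_a(y)\big]\le2L+\frac t{4k}=4L.$$
So the good time spent at any one place is at most $4L$. When the total good time is at least $t/2=4kL$, at least $k$ places have been visited. The expected number of moves is $mt/n$, by Theorem 1. ∎

### Supplementary Note 5: The lower bound on trees

**Proof of Theorem 5.** Root the tree at the start, and put $y=\sqrt D/1000$. Let $\sigma$ be the first time at which the root's count equals $y$. This time is finite, because the counts sum to $t$ and adjacent counts differ by at most a threshold. Write $Z_v=c_\sigma(v)$.

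*Step 1: the counts form a martingale down the tree.* Let $v$ be a child of $u$. Put $a=\theta_{uv}$ and $W_v=\theta_{uv}+\theta_{vu}$. Then $W_v$ has density $we^{-w}$, and $a/W_v$ is uniform on $(0,1)$ and independent of $W_v$.

The count of $u$ is frozen while the agent is in the subtree of $v$. The count of $v$ is frozen while it is outside that subtree. By induction, the $j$th move from $u$ to $v$ occurs when $c(u)=a+(j-1)W_v$, and the $j$th return occurs when $c(v)=jW_v$.

At time $\sigma$ the agent is at the root, so every such excursion is complete. Almost surely,
$$Z_v=W_v\left\lceil\frac{Z_u-a}{W_v}\right\rceil,\tag{6}$$
and the number of moves from $u$ to $v$ is $Z_v/W_v$. In particular, $v$ is unvisited if $Z_v=0$.

By Eq. (6), $Z_u$ depends only on the thresholds between the root and $u$. Given those thresholds and $W_v$, the variable $Z_v$ is an unbiased random rounding of $Z_u$ to a multiple of $W_v$. Its conditional variance is $W_v^2\phi(1-\phi)$, where $\phi$ is the fractional part of $Z_u/W_v$. Since $\mathbb EW_v^2=6$,
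$$\mathbb E[Z_v\mid W_v]=y,\qquad\mathbb EZ_v^2\le y^2+\tfrac32D.\tag{7}$$

*Step 2: a distant place is usually unvisited.* Follow a path of length $h=\lceil D/2\rceil$ from the root into the distinguished component. Denote the counts along it by $Z_0=y,Z_1,\dots,Z_h$. They form a nonnegative martingale that is absorbed at zero.

Let $\psi(z)=z^2-\mathbf 1\{z>0\}$. We claim that, for $z>0$,
$$\mathbb E[\psi(Z_{j+1})\mid Z_j=z]-\psi(z)=\operatorname{Var}(Z_{j+1}\mid Z_j=z)+\Pr(Z_{j+1}=0\mid Z_j=z)\ge\tfrac1{200}.$$

If $z<1$, the probability term equals $\Pr(a\ge z)\ge1/e$.

If $z\ge1$, consider $W\in[1,2]$, where the density of $W$ exceeds $1/4$. The variable $z/W$ then has density at least $1/(4z)$ on $[z/2,z]$. A subset of this interval of length at least $0.3z$ has fractional part in $[0.1,0.9]$. The variance is therefore at least $0.09\times0.3/4>1/200$, which proves the claim.

Let $\tau$ be the first index at which $Z_j=0$, $Z_j\ge8y$, or $j=h$. Then $Z_\tau\le8y+\max_{j\le h}W_j$. Optional stopping gives
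$$\frac{\mathbb E\tau}{200}\le\mathbb EZ_\tau^2+1\le128y^2+C\ln^2D.$$
Hence $\Pr(\tau=h)\le\mathbb E\tau/h\le1/8$ once $D_0$ is large enough. By the maximal inequality, the martingale reaches $8y$ with probability at most $1/8$. Therefore $\Pr(Z_h=0)\ge3/4$.

*Step 3: many moves have been made elsewhere.* Let $U$ be the set of non-root places outside the distinguished component. For large $D_0$, we have $|U|\ge n/4-1\ge n/5$. Put
$$S=\sum_{v\in U}Z_v\,\mathbf 1\{W_v\le2\}.$$
By Step 1, $N_\sigma\ge S/2$. Since $\Pr(W_v\le2)>1/2$, Eq. (7) gives
$$\mathbb ES\ge|U|y/2,\qquad\mathbb ES^2\le|U|^2\big(y^2+\tfrac32D\big).$$
By the Paley–Zygmund inequality, $S\ge|U|y/4$ with probability at least an absolute positive constant.

By Eq. (6), $S$ and $Z_h$ depend on disjoint sets of thresholds, so they are independent. With probability at least an absolute positive constant, three things therefore hold at time $\sigma$: the root's count is $\sqrt D/1000$, at least $ny/40$ moves have been made, and the tree is not yet covered. ∎
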